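# The Functional ANOVA of a Single Model Can Determine the Population

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional ANOVA (FANOVA) splits a model into main effects and interactions, and the split depends on the distribution of the covariates. Quintero et al. (2025) showed that this dependence can make a covariate shift look like a change in outcomes given covariates. We ask how much of the covariate distribution ends up in the components: when does the FANOVA of one model determine the population?

For categorical covariates, we compute the exact dimension of the set of populations that share a FANOVA. The formula holds for any numbers of levels and outcomes, and for almost every model and population. With one outcome and $d$ covariates of $n$ levels each, the dimension is $\max\{0,\,2n^d-(n+1)^d-1\}$, so there is a sharp threshold at $d=n\ln 2+O(1)$. Below the threshold, FANOVA never determines the population, and typically every small reallocation of effects among the components can be produced by a covariate shift alone. From the threshold on, the components typically determine the entire joint distribution of the covariates. With one further covariate, this holds for *every* model with a top-order interaction and almost every population. For continuous covariates it never holds.

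## 1 Introduction

**Motivating Examples.**

1. Two clinics use the same readmission model. Each computes the model's main effects and interactions on its own patients and sends the tables to an auditor. The tables agree. May she conclude that the clinics treat the same mix of patients?

2. A ministry plans to publish the main effects and interactions of a benefits model. The share of applicants in each demographic cell is confidential, and the release contains no counts or proportions. Could a reader recover the shares anyway?

Both questions arise because the generalized FANOVA (Stone, 1994; Hooker, 2007) takes two inputs, a model $f$ and a covariate distribution $K$, although its output is usually read as a description of $f$. Quintero et al. (2025) exposed one cost of this reading. They extended the Kitagawa-Oaxaca-Blinder (KOB) decomposition to nonlinear models and found that FANOVA reports differences in $Y\mid X$ between populations that differ only in $X$. In the discrete case, they showed that a regular decomposition avoids this error exactly when it is constant in $K$. They also observed that an application may need constancy only along certain shifts.

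We determine the shifts along which FANOVA is constant. Often there are none. For almost every model and population on three covariates with three levels each, the FANOVA components determine all $27$ cell probabilities. The same is true of four covariates with $2$, $4$, $16$ and $256$ levels, and recovering the probabilities requires only solving a linear system. In contrast, no model and population on three covariates with four levels each have this property. One formula accounts for all of these cases.

Section 2 fixes notation and reviews earlier work. Section 3 describes the populations that share a FANOVA by linear equations. Section 4 gives the dimension of this set for almost every model. Section 5 treats an arbitrary given model, first with discrete and then with continuous covariates. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Related work and notation

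### 2.1 Notation

Except in Section 5.2, covariate $X_i$ takes values in $[n_i]=\{1,\dots,n_i\}$, where $n_i\ge2$. For $S\subseteq[d]$, let $\mathcal X_S=\prod_{i\in S}[n_i]$ and $n_S=|\mathcal X_S|$, with $n_\emptyset=1$. Put $\mathcal X=\mathcal X_{[d]}$ and $N=n_{[d]}$.

A *population* is a strictly positive distribution on $\mathcal X$, and $\Sigma^\circ$ is the set of populations. Populations $H,K$ have mass functions $h,k$ and marginals $h_S,k_S$. A *model* with $r\ge1$ outcomes is a function $f:\mathcal X\to\mathbb R^r$. "Almost every" refers to Lebesgue measure.

A *subgroup* is specified by fixing the levels of some covariates. We index subgroups by
$$\Omega=\prod_{i=1}^d\bigl([n_i]\cup\{*\}\bigr),$$
where $*$ means that the covariate is unrestricted. For $a\in\Omega$, let $k(a)$ be the probability of the subgroup under $K$.

Let $V_S$ be the space of real functions on $\mathcal X_S$ whose sum over any one coordinate is zero, with $V_\emptyset=\mathbb R$. Thus $V_S=\bigotimes_{i\in S}V_{\{i\}}$ and $\sum_S\dim V_S=N$. In the Euclidean inner product, $V_S$ is the orthogonal complement of the functions that depend on a proper subset of the coordinates in $S$.

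### 2.2 FANOVA

The FANOVA of $f$ under $K$ is the family of functions $f_S^K:\mathcal X_S\to\mathbb R^r$ with
$$f(x)=\sum_{S\subseteq[d]}f^K_S(x_S),\qquad k_S\,f_S^K\in V_S^{\,r}\quad\text{for all }S. \tag{1}$$
The second condition is hierarchical orthogonality (Hooker, 2007): under $K$, each component is orthogonal to all functions of fewer of its covariates.

Equation (1) has exactly one solution. Indeed, if $f=0$ and $S$ were maximal with $f_S^K\ne0$, then fixing $x_{-S}$ would express $f_S^K$ as a sum of functions orthogonal to it. This gives uniqueness, and counting dimensions gives existence. By Cramer's rule, the components are rational in $k$, with no poles in $\Sigma^\circ$.

Ferrere et al. (2025, 2026) give explicit bases for the component spaces $V_S/k_S$. When all covariates are binary, their formula shows that the top component is a multiple of the parity function divided by $k$. In that case one can read $K$ off any nonzero top component. With more levels, the numerator is no longer known up to scale.

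### 2.3 Misattribution in the KOB decomposition

The KOB decomposition (Kitagawa, 1955; Oaxaca, 1973; Blinder, 1973) divides a difference in means into a part due to $X$ and a part due to $Y\mid X$. Suppose that $H$ and $K$ share the regression function $f$. The extension of Quintero et al. (2025) still assigns
$$\Delta_S=\mathbb E_H\bigl[f_S^K(X_S)-f_S^H(X_S)\bigr] \tag{2}$$
to the dependence of $Y\mid X$ on $S$. They call a nonzero value *misattribution*. Their Theorem 3 shows that $H=K$ if these terms vanish for all functions $f$. We study what the components of a single $f$ reveal.

### 2.4 Identifying distributions

Borgonovo et al. (2018) introduced the *core*, a set of distributions under which a function has the same FANOVA. They work with product distributions and remark that the definition extends to dependent covariates. To our knowledge, the dimension of the core under dependence has not been determined, nor has the question of when it is a single point been raised.

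Disclosure limitation studies the contingency tables consistent with released conditional probabilities (Slavković et al., 2015). Privacy attacks that use model explanations are surveyed by Oksuz et al. (2026).

Our main tool is the theorem of Lovász (1977) on intersecting a family of subspaces with a generic hyperplane. It expresses a generic rank as a minimum over set partitions. Lovász and Yemini (1982) applied it to rigidity. Antolini et al. (2025) used it to reprove Bernstein's (2022) theorem on entrywise products of two linear spaces, which is the application closest to ours. Our contribution in Theorem 1 is to put FANOVA in this form and solve the resulting minimization. Theorem 2 needs a separate argument, because a given model need not be generic.

## 3 Populations with the same decomposition

**Definition 1** (after Borgonovo et al., 2018). The *core* of $f$ at $K$ is
$$\mathcal C(f,K)=\{H\in\Sigma^\circ: f_S^H=f_S^K\text{ for all }S\subseteq[d]\}.$$
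The FANOVA of $f$ *determines* $K$ if $\mathcal C(f,K)=\{K\}$.

The average in (2) can vanish through cancellation between subgroups. The core consists of those $H$ for which it vanishes conditionally on every subgroup. Equivalently, it vanishes whichever reference population is used to take the average.

**Proposition 1 (Linear description).** *A population $H$ belongs to $\mathcal C(f,K)$ if and only if*
$$\sum_{x_i}h_S(x_S)\,f_S^K(x_S)=0\qquad\text{for all }S,\ i\in S,\ x_{S\setminus i}. \tag{3}$$
*In particular, the core is convex. The Jacobian of the map $H\mapsto(f_S^H)_S$ on $\Sigma^\circ$ has rank $N-1-\dim\mathcal C(f,K)$ at $K$.*

*Proof.* Equation (3) says that $(f_S^K)_S$ solves (1) for $H$, so the first claim follows from uniqueness. Now let $\dot k$ be a tangent vector in the kernel of the Jacobian. Differentiating (1) gives $\dot k_Sf_S^K\in V_S^r$, so $k+t\dot k$ lies in the core for small $t$. Conversely, the components are constant along the core. The kernel is therefore the tangent space of the core. ∎

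The coefficients of (3) are the components themselves. Anyone who has the components can compute the core, and so can compute $K$ whenever it is determined.

## 4 Recovering a population from its FANOVA

### 4.1 Examples of cores

**Example 1 (Symmetric populations).** Label the levels so that $\mathcal X=\{-1,0,1\}^d$, and let $f(x)=\prod_i(1+x_i)$. Suppose that $K$ is invariant under changing the sign of any one coordinate. Then $f_S^K=\prod_{i\in S}x_i$ solves (1). All such populations lie in one core, which therefore has dimension at least $2^d-1$.

**Example 2 (One binary covariate).** Let $d=2$, $n_1=2$ and $r=1$, and suppose that no entry of $f^K_{\{1,2\}}$ is zero. The equations
$$h(1,j)f^K_{\{1,2\}}(1,j)+h(2,j)f^K_{\{1,2\}}(2,j)=0$$
determine the law of $X_1$ given $X_2$. This leaves $n_2-1$ free parameters and three equations. Two of them center the main effects. The third sets one row sum of $hf^K_{\{1,2\}}$ to zero, and the other row sum then vanishes too. The core thus has dimension at least $n_2-4$.

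### 4.2 When does FANOVA determine the population?

For $B\subseteq[d]$, define
$$c(B)=\bigl((r+1)n_B-1\bigr)\prod_{i\notin B}(n_i+1),\qquad D=c([d])-\min_{B\subseteq[d]}c(B). \tag{4}$$

To interpret $c(B)$, choose a level or $*$ for each covariate outside $B$. The corresponding slice of the components is itself a FANOVA on $\mathcal X_B$, so it depends on at most $(r+1)n_B-1$ parameters. All slices together have at most $c(B)$ degrees of freedom, whereas the pair $(f,K)$ has $c([d])$. Our main result says that, almost everywhere, these are the only obstructions to recovering $K$.

**Theorem 1 (Dimension of the core).** *The function $c$ has a minimizer $B_0$ that contains every other minimizer. Every model $f$ and population $K$ satisfy $\dim\mathcal C(f,K)\ge D$. For almost every $(f,K)$:*

1. *$\dim\mathcal C(f,K)=D$.*
2. *For subgroups $a,b\in\Omega$, the ratio $h(a)/h(b)$ is constant over $H\in\mathcal C(f,K)$ if and only if $a_i=b_i$ for all $i\notin B_0$.*

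The proof is in Appendix A.

The second part describes what is disclosed when $D>0$. The components still determine the law of $X_{B_0}$ given any set of the other covariates. They determine no ratio of subgroup sizes beyond those contained in these laws.

**Corollary 1 (Equal numbers of levels).** *If $n_1=\dots=n_d=n$, then*
$$D=\max\bigl\{0,\ n^d-1-r\bigl((n+1)^d-n^d\bigr)\bigr\}.$$
*For $r=1$, we have $D=0$ if and only if $d\ge d_n$, where $d_n$ is the least $d\geq1$ with $(n+1)^d\ge2n^d-1$. Moreover, $d_n=n\ln2+O(1)$.*

*Proof.* The set $B_0$ is unique, hence invariant under permutations of $[d]$, hence equal to $\emptyset$ or $[d]$. This gives the formula. The inequality defining $d_n$ passes from $d$ to $d+1$, since $(2n^d-1)(n+1)\ge2n^{d+1}-1$. It holds if $(1+1/n)^d\ge2$ and fails if $(1+1/n)^d<2-1/n$, which gives the estimate. ∎

| Levels $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 100 |
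|---|---|---|---|---|---|---|---|---|---|---|
| Threshold $d_n$ | 1 | 3 | 4 | 4 | 5 | 6 | 6 | 7 | 8 | 70 |

Theorem 4 of Quintero et al. (2025) says that, to avoid misattribution, the Jacobian of a decomposition must vanish along the simplex. With equal numbers of levels, FANOVA is at the opposite extreme.

**Corollary 2 (Maximal dependence on the population).** *Let $n_1=\dots=n_d=n$ and $r=1$. For almost every $(f,K)$, the Jacobian in Proposition 1 has rank*
$$\min\{n^d-1,\ (n+1)^d-n^d\}.$$
*No differentiable decomposition of the form $f=\sum_Sg_S(x_S)$ has a larger rank. If $d<d_n$, then every such representation $(g_S)_S$ sufficiently close to $(f^K_S)_S$ is the FANOVA of $f$ under some population.*

*Proof.* The rank follows from Proposition 1, Theorem 1 and Corollary 1. The simplex has dimension $n^d-1$, and the representations of $f$ form an affine space of dimension $(n+1)^d-n^d$. These bound the rank of any decomposition. If $d<d_n$, the FANOVA map is a submersion into that affine space at $K$, so its image contains a neighborhood of $(f_S^K)_S$. ∎

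With unequal numbers of levels, a few small covariates can expose very large ones.

**Corollary 3 (Unequal numbers of levels).** *Suppose that $n_1\le\dots\le n_d$. Then $B_0=\{1,\dots,j\}$ for some $0\le j\le d$. If $n_i\le(r+1)\,n_1\cdots n_{i-1}$ for every $i\in[d]$, then $D=0$.*

*Proof.* For $i\notin B$, expanding (4) shows that $c(B\cup\{i\})\le c(B)$ exactly when $n_i\le(r+1)n_B$. Hence $n_i>(r+1)n_{B_0}$ for each $i\notin B_0$. Both claims follow. ∎

For one outcome, Corollary 3 covers the levels $(2,4,16,256)$. Intermediate sets $B$ do matter. For the levels $(2,2,9)$, we have $c(\emptyset)=90$ and $c([3])=71$, so the components have many more entries than there are unknown parameters. Yet $c(\{1,2\})=70$, so the population is never determined.

The same formula governs a second kind of release, the table of subgroup means. By Möbius inversion, this table is equivalent to the decomposition underlying conditional Shapley values (Bordt and von Luxburg, 2023).

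**Proposition 2 (Subgroup means).** *Theorem 1 remains true if $\mathcal C(f,K)$ is replaced by the set of $H\in\Sigma^\circ$ such that $\mathbb E_H[f\mid X_S]=\mathbb E_K[f\mid X_S]$ for all $S\subseteq[d]$.*

This is also proved in Appendix A.

## 5 What does the FANOVA of a given model reveal?

A fitted model may belong to the null set excluded by Theorem 1. A decision tree, for example, takes the same value on many cells. In this section $r=1$ and the model is arbitrary.

### 5.1 The discrete setting

**Definition 2.** A set $S$ *interacts in $f$* if, for some $x_{-S}$, the function $f(\cdot,x_{-S})$ is not orthogonal to $V_S$. Equivalently, that function is not a sum of functions of proper subsets of $S$. A set $T$ is *revealing* if (4), computed for the covariates in $T$ alone with $r=1$, gives $D=0$.

Whether a set is revealing depends only on its numbers of levels.

**Theorem 2 (Any given model).** *Let $f:\mathcal X\to\mathbb R$ be any function.*

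1. *Suppose that $S$ interacts in $f$. Suppose also that, for some $i\in S$, the set $S\setminus i$ is revealing and $n_i\le n_{S\setminus i}$. Then, for almost every $K$, every $H\in\mathcal C(f,K)$ satisfies $h_S=k_S$.*
2. *For all $H,K\in\Sigma^\circ$, if $h_S=k_S$ for every $S$ that interacts in $f$, then $H\in\mathcal C(f,K)$.*

The proof is in Appendix B. Its main step shows that varying $K$ alone makes each slice of the decomposition generic, even though $f$ is fixed. Example 1 shows that "almost every $K$" cannot be replaced by "every $K$."

**Corollary 4 (Which models determine the population).** *Let $n_1=\dots=n_d=n$. If $d<d_n$, then no model's FANOVA determines any population. If $d>d_n$, then the FANOVA of $f$ determines almost every population when $[d]$ interacts in $f$, and determines none otherwise.*

*Proof.* The first claim follows from the lower bound in Theorem 1. Let $d>d_n$. If $[d]$ interacts, apply part 1 of Theorem 2 with $S=[d]$. If it does not, part 2 puts $k+v$ in the core for every small $v\in V_{[d]}$. ∎

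### 5.2 The continuous setting

The threshold $d_n$ grows with $n$, which suggests that continuous covariates are never determined. This is so for every model.

**Proposition 3 (Continuous covariates).** *Let $k$ be a positive density on $[0,1)^d$. Let the functions $f_S(x_S)$ be integrable under $k$ and satisfy the FANOVA conditions*
$$\int f_S(x_S)\,k(x)\,dx_i\,dx_{-S}=0\qquad\text{for all }S,\ i\in S,\text{ and almost every }x_{S\setminus i}.$$
*The densities $h$ with $k/2\le h\le3k/2$ under which the same functions satisfy these conditions form an infinite-dimensional convex set.*

The proof is in Appendix C.

## 6 Conclusion

On many categorical covariate spaces, the FANOVA of a typical model is a complete record of the population on which it was computed. The auditor in our first example may then conclude that the clinics have the same patient mix, and the ministry in the second would be publishing its confidential table. For KOB comparisons, the consequence is that every shift away from such a population is misattributed in some subgroup. No restriction to a structured family of shifts can prevent this.

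Two limitations remain. With equal numbers of levels and $d=d_n$, we prove identification for almost every model, but we do not characterize the exceptional models. Our results also assume full support and exact knowledge of all components. They do not say how accurately a population can be recovered from rounded or noisy tables.

## References

- D. Antolini, S. Dewar, and S. Tanigawa. Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798, 2025.
- D. I. Bernstein. Generic symmetry-forced infinitesimal rigidity: translations and rotations. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.
- A. S. Blinder. Wage discrimination: reduced form and structural estimates. *Journal of Human Resources*, 8, 1973.
- S. Bordt and U. von Luxburg. From Shapley values to generalized additive models and back. *AISTATS*, 2023.
- E. Borgonovo, M. D. Morris, and E. Plischke. Functional ANOVA with multiple distributions: implications for the sensitivity analysis of computer experiments. *SIAM/ASA Journal on Uncertainty Quantification*, 6, 2018. arXiv:1801.05186.
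- B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes, and J. Muré. Fourier analysis on the Boolean hypercube via Hoeffding functional decomposition. arXiv:2510.07088, 2025.
- B. Ferrere, N. Bousquet, F. Gamboa, J.-M. Loubes, and J. Muré. Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673, 2026.
- G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *Journal of Computational and Graphical Statistics*, 16, 2007.
- E. M. Kitagawa. Components of a difference between two rates. *Journal of the American Statistical Association*, 50, 1955.
- L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press, 1977.
- L. Lovász and Y. Yemini. On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods*, 3, 1982.
- R. Oaxaca. Male-female wage differentials in urban labor markets. *International Economic Review*, 14, 1973.
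- A. C. Oksuz, A. Halimi, and E. Ayday. SoK: Privacy attacks on machine learning via explainable AI. arXiv:2609.10627, 2026.
- M. Quintero, W. T. Stephenson, A. Shreekumar, and T. Broderick. Common functional decompositions can mis-attribute differences in outcomes between populations. arXiv:2504.16864, 2025.
- A. B. Slavković, X. Zhu, and S. Petrović. Fibers of multi-way contingency tables given conditionals: relation to marginals, cell bounds and Markov bases. *Annals of the Institute of Statistical Mathematics*, 67, 2015. arXiv:1401.1397.
- C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, 22, 1994.

## Appendix A: The dimension of the core

### A.1 Additional notation

We identify $\Omega$ with the disjoint union of the sets $\mathcal X_S$, by sending $a$ to its restriction to $S(a)=\{i:a_i\ne*\}$. Products and quotients of arrays in $\mathbb R^\Omega$ are entrywise.

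An *$i$-line* is a set of $n_i+1$ elements of $\Omega$ that agree outside coordinate $i$. Its *total* is the element with $a_i=*$, and its other $n_i$ elements are *ordinary*. Define two subspaces of $\mathbb R^\Omega$, each of dimension $N$:

- $E$ consists of the arrays whose ordinary entries on each line sum to the entry at the total. These are the arrays of marginals of signed measures on $\mathcal X$.
- $V=\bigoplus_SV_S$ consists of the arrays whose ordinary entries on each line sum to zero.

Let $L=L_0\times\dots\times L_r$ be a product of subspaces of $\mathbb R^\Omega$. For $w\in L$ and $\rho\in\mathbb R^\Omega$, write $\rho w=(\rho w_0,\dots,\rho w_r)$, and set
$$R_L(w)=\{\rho\in\mathbb R^\Omega:\rho w\in L\}.$$
For $P\subseteq\Omega$, let $L|_P=\{\mathbf 1_Pw:w\in L\}$. For a partition $\pi$ of $\Omega$, let $\mathbb R^\pi$ be the space of arrays that are constant on its blocks, and put
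$$\kappa_L(\pi)=\sum_{P\in\pi}\bigl(\dim L|_P-1\bigr).$$
Finally, let $\pi_B$ be the partition in which $a$ and $b$ share a block exactly when $a_i=b_i$ for all $i\notin B$.

### A.2 Auxiliary lemmas

The dimension formula in the first lemma is a dual form of Lovász's theorem (see Antolini et al., 2025, Theorem 2.10). We give a direct proof, since we also need to know what the optimal partition means.

**Lemma 1.** *For every $w\in L$ and every partition $\pi$,*
$$\dim\bigl(R_L(w)\cap\mathbb R^\pi\bigr)\ge\dim L-\kappa_L(\pi). \tag{5}$$
*There are a partition $\pi_L$ and a nonempty Zariski-open set $\mathcal U\subseteq L$ with the following properties.*

1. *For $w\in\mathcal U$, elements $a,b$ share a block of $\pi_L$ if and only if $\rho(a)=\rho(b)$ for all $\rho\in R_L(w)$.*
2. *For $w\in\mathcal U$, $\dim R_L(w)=\dim L-\kappa_L(\pi_L)$.*
3. *The partition $\pi_L$ minimizes $\kappa_L$, and every minimizer refines it.*

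*Proof.* Let $L^\pi=\bigoplus_{P\in\pi}L|_P$, which contains $L$. The linear map
$$\mathbb R^\pi\to L^\pi/L,\qquad\rho\mapsto\rho w+L \tag{6}$$
has kernel $R_L(w)\cap\mathbb R^\pi$. This proves (5), with equality exactly when (6) is onto.

The space $R_L(w)$ and its subspaces $\{\rho\in R_L(w):\rho(a)=\rho(b)\}$ are kernels of matrices with entries polynomial in $w$. Let $\mathcal U$ be the nonempty Zariski-open set on which all these kernels have their least dimensions. On $\mathcal U$, whether such a subspace equals $R_L(w)$ does not depend on $w$. This defines $\pi=\pi_L$ and gives part 1. In particular, $R_L(w)\subseteq\mathbb R^\pi$ on $\mathcal U$.

For part 2, fix $w\in\mathcal U$ and put $W=L+\mathbb R^\pi w\subseteq L^\pi$. We must show that $W=L^\pi$. Take $\rho\in R_L(w)$ and $v\in L$. The kernels have constant dimension on $\mathcal U$, so for small $t$ there is a smooth curve $\rho_t\in R_L(w+tv)\subseteq\mathbb R^\pi$ with $\rho_0=\rho$. Differentiating $\rho_t(w+tv)\in L$ at zero gives $\dot\rho_0w+\rho v\in L$. Hence $\rho v\in W$. Since also $\rho\,\mathbb R^\pi w\subseteq\mathbb R^\pi w$, we obtain $\rho W\subseteq W$.

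The set $\{\rho\in\mathbb R^\pi:\rho W\subseteq W\}$ is an algebra containing the constants. It contains $R_L(w)$, which separates the blocks of $\pi$, so it is all of $\mathbb R^\pi$. Thus $\mathbf 1_PL\subseteq W$ for every block $P$, and $W=L^\pi$.

Part 2 and (5) show that $\pi_L$ is a minimizer. If $\pi'$ is another, they force $R_L(w)\subseteq\mathbb R^{\pi'}$ for $w\in\mathcal U$. By part 1, $\pi'$ refines $\pi_L$. ∎

By part 3, any permutation of $\Omega$ that preserves the function $P\mapsto\dim L|_P$ also preserves $\pi_L$. From now on, let
$$L=E\times V^r,\qquad M=E^{r+1}.$$
FANOVA corresponds to $L$. We first treat $M$, which has more symmetries.

**Lemma 2.** *We have $\kappa_M(\pi_B)=c(B)$ for all $B$. Moreover, $\pi_M=\pi_{B_0}$, where $B_0$ minimizes $c$ and contains every minimizer.*

*Proof.* The partition $\pi_B$ has $\prod_{i\notin B}(n_i+1)$ blocks. On each block, $E$ restricts to the arrays of marginals of signed measures on $\mathcal X_B$, a space of dimension $n_B$. This gives the first claim.

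Multiply entry $a$ by $(-1)^{|S(a)|}$. This changes no dimension $\dim E|_P$, and it turns $E$ into the space of arrays that sum to zero over every full line. Hence $\pi_M$ is invariant under all permutations of each set $[n_i]\cup\{*\}$.

Let $B_0$ be the set of coordinates that are nonconstant on some block of $\pi_M$. Then $\pi_M$ refines $\pi_{B_0}$. For $i\in B_0$, choose $a,b$ in one block with $a_i\ne b_i$. As $n_i+1\ge3$, there is a third symbol $j\notin\{a_i,b_i\}$. Exchanging $a_i$ and $j$ in coordinate $i$ fixes $b$, and therefore preserves its block. That block thus contains two elements that differ only in coordinate $i$.

The symmetries act transitively on such pairs, so every $i$-line lies in a block. It follows that $\pi_M=\pi_{B_0}$. The remaining claims follow from part 3 of Lemma 1. ∎

To transfer this to $L$, call a nonempty set $P\subseteq\Omega$ *regular* if, for each $i$, at least one of the following holds:

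- Coordinate $i$ is constant on $P$.
- For each $a\in P$ with $a_i\ne*$, the set $P$ contains the whole $i$-line through $a$.

Every block of every $\pi_B$ is regular.

**Lemma 3.** *If $P$ is regular, then $\dim V|_P=\dim E|_P$.*

*Proof.* Let $A$ be the set of coordinates that are constant on $P$, and let $\alpha$ list their values. Put $\Gamma=\{S(a)\setminus A:a\in P\}$. Changing one coordinate at a time shows that $\Gamma$ is closed under taking subsets and that
$$P=\{a\in\Omega:a_A=\alpha,\ S(a)\setminus A\in\Gamma\}.$$
For $C\in\Gamma$, fixing the coordinates in $S(\alpha)$ maps $V_{S(\alpha)\cup C}$ onto $V_C$. Hence $\dim V|_P=\sum_{C\in\Gamma}\dim V_C$.

The dimension of $E|_P$ is that of the span of the indicator functions of the subgroups in $P$. Their common factor, the indicator of $\alpha$, involves only coordinates in $A$. After removing it, we are left with the span of all functions of $x_C$ with $C\in\Gamma$. By FANOVA under the uniform distribution, this span is $\bigoplus_{C\in\Gamma}V_C$. ∎

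**Lemma 4.** *Every block of $\pi_L$ is regular.*

*Proof.* No coordinate vanishes identically on $E$ or $V$, so we may choose $w\in\mathcal U$ with no zero entry. Let $\rho\in R_L(w)$. Both $w_0$ and $\rho w_0$ lie in $E$. Consequently, if $\rho$ is constant on the ordinary elements of a line, it takes the same value at the total. So a block that contains all ordinary elements of a line contains the line.

Suppose that $n_i=2$, and let $a,a'$ be the ordinary elements of an $i$-line. Since $w_1$ and $\rho w_1$ lie in $V$,
$$w_1(a)+w_1(a')=0=\rho(a)w_1(a)+\rho(a')w_1(a').$$
Thus $\rho(a)=\rho(a')$, and every $i$-line lies in a block.

Suppose that $n_i\ge3$ and that coordinate $i$ is nonconstant on a block $P$. Let $a\in P$ have $a_i\neq*$. Choose $b\in P$ with $b_i\ne a_i$, and choose $j\in[n_i]\setminus\{a_i,b_i\}$. Permutations of $[n_i]$ preserve $E$ and $V$, and hence $\pi_L$. Exchanging $a_i$ and $j$ fixes $b$, so $P$ contains the element $a'$ obtained from $a$ by replacing $a_i$ with $j$. The permutations of $[n_i]$ that fix $a_i$ also preserve $P$, and they carry $a'$ to every ordinary element of the line other than $a$. Hence $P$ contains the line. ∎

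### A.3 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Lemma 2 provides $B_0$. By Lemmas 3 and 4, the functions $\kappa_L$ and $\kappa_M$ agree at $\pi_L$ and at $\pi_{B_0}$. Therefore
$$\kappa_L(\pi_L)\le\kappa_L(\pi_{B_0})=\kappa_M(\pi_{B_0})\le\kappa_M(\pi_L)=\kappa_L(\pi_L).$$
Both partitions thus minimize both functions. By part 3 of Lemma 1, each refines the other. So $\pi_L=\pi_{B_0}$ and $\kappa_L(\pi_L)=c(B_0)$.

Collect the components of the $r$ outcomes into arrays $z_1,\dots,z_r\in\mathbb R^\Omega$, and set
$$w=(k,kz_1,\dots,kz_r).$$
By (1), $w\in L$. By Proposition 1, $H$ lies in the core exactly when $h/k\in R_L(w)$. The core therefore corresponds to the positive elements of $R_L(w)$ with $\rho(*,\dots,*)=1$. Since $R_L(w)$ contains the constant array $1$, these elements span it, and
$$\dim\mathcal C(f,K)=\dim R_L(w)-1\ge(r+1)N-c(B_0)-1=D.$$
Parts 1 and 2 of Lemma 1 give both remaining conclusions whenever $w\in\mathcal U$.

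It remains to translate the exceptional set. The set of $w\in L$ at which those two conclusions of Lemma 1 fail is null. It is invariant under positive rescaling of $w_0$, because $R_L(w)$ is. So it meets the slice
$$\{w\in L:w_0>0,\ w_0(*,\dots,*)=1\}$$
in a null subset of that slice. By existence and uniqueness in (1), the map $(f,K)\mapsto w$ is a bijection onto the slice. This map and its inverse are smooth, so the exceptional pairs $(f,K)$ form a null set. ∎

*Proof of Proposition 2.* Now let $z_1(a),\dots,z_r(a)$ be the means of the outcomes in subgroup $a$ under $K$. Then $kz_1,\dots,kz_r$ are the arrays of marginals of the coordinates of $kf$, so $w=(k,kz_1,\dots,kz_r)\in M$. An element of $E$ is determined by its entries on $\mathcal X$, where $(z_1,\dots,z_r)=f$. Hence $H$ has the same subgroup means exactly when every $hz_j$ lies in $E$, that is, when $h/k\in R_M(w)$. The last two paragraphs of the preceding proof now apply with $M$ in place of $L$, using Lemma 2. ∎

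## Appendix B: A given model

### B.1 An invertibility lemma

The following operator will appear as a derivative of the FANOVA with respect to the population.

**Lemma 5.** *Let $I\subseteq[d]$ be nonempty, and let $\tau:\mathcal X_I\to\mathbb R$ not be orthogonal to $V_I$. There is a strictly positive product distribution $Q$ on $\mathcal X_I$ for which the operator*
$$T_Q\phi=\sum_{C\subseteq I}\tau_C^Q\;\mathbb E_Q[\phi\mid X_C]$$
*is invertible on $\mathbb R^{\mathcal X_I}$.*

*Proof.* Write $Q=\bigotimes_iq_i$. It suffices to make the bilinear form $\beta(\phi,\psi)=\mathbb E_Q[\psi\,T_Q\phi]$ nondegenerate. If $\tau=\bigotimes_i\sigma_i$, then
$$\tau_C^Q=\prod_{i\in C}(\sigma_i-\mathbb E_{q_i}\sigma_i)\prod_{i\in I\setminus C}\mathbb E_{q_i}\sigma_i.$$
If also $\phi=\bigotimes_i\phi_i$ and $\psi=\bigotimes_i\psi_i$, the sum over $C$ factors, giving
$$\beta(\phi,\psi)=\prod_{i\in I}\beta_i(\sigma_i;\phi_i,\psi_i),\qquad \beta_i(\sigma;\phi,\psi)=\mathbb E_{q_i}[\sigma\phi\psi]-\mathbb E_{q_i}[\sigma]\operatorname{Cov}_{q_i}(\phi,\psi). \tag{7}$$
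The general case follows by linearity in $\tau$, $\phi$ and $\psi$.

Formula (7) makes sense for any real vectors $q_i$ whose entries sum to one. In a fixed basis, $\det\beta$ is a polynomial in these vectors. If it is nonzero somewhere, it is nonzero at some strictly positive choice. We may therefore use signed vectors.

Choose $v_i\in V_{\{i\}}$ with no zero entries such that $\lambda=\langle\tau,\bigotimes_iv_i\rangle\ne0$. A generic choice works, by the hypothesis on $\tau$. Set $q_i=\mathbf 1/n_i+tv_i$, and let $t\to\infty$.

Fix $i$, and write $q=q_i$ and $n=n_i$. The covariance matrix of the indicators of levels $1,\dots,n-1$ has entries $q(j)\delta_{jl}-q(j)q(l)$. Its inverse has entries
$$\frac{\delta_{jl}}{q(j)}+\frac1{q(n)}=O(1/t).$$
So all eigenvalues of this symmetric matrix tend to infinity in absolute value. Divide each vector of an orthonormal eigenbasis by the square root of the absolute value of its eigenvalue. Together with the constant function, this gives a basis $e_0=1,e_1,\dots,e_{n-1}$ of $\mathbb R^n$, depending on $t$, such that
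$$\operatorname{Cov}_q(e_j,e_l)=\pm\delta_{jl},\qquad\|e_j\|_\infty\to0\qquad(j,l\ge1).$$

For fixed $\sigma$, we have $\mathbb E_q[\sigma]=t\langle\sigma,v_i\rangle+O(1)$. Also, $\mathbb E_q[\sigma e_je_l]=o(t)$ unless $j=l=0$. Hence
$$t^{-1}\beta_i(\sigma;e_j,e_l)=\pm\delta_{jl}\langle\sigma,v_i\rangle+o(1)\qquad(0\le j,l<n),$$
with signs that do not depend on $\sigma$. By (7) and linearity in $\tau$, the matrix of $t^{-|I|}\beta$ in the tensor product of these bases is $\lambda J_t+o(1)$, where $J_t$ is diagonal with entries $\pm1$. This matrix is invertible for large $t$. ∎

### B.2 Generic slices

Let $d\ge2$ and $I=\{2,\dots,d\}$. For $\ell\in[n_1]$, let $K^\ell$ be the law of $X_I$ given $X_1=\ell$. Let $K^*$ be the marginal law of $X_I$. Define the following functions on $\mathcal X_I$, which depend on $K$:
$$g^*=\sum_{C\subseteq I}f_C^K,\qquad g^\ell=\sum_{C\subseteq I}f^K_{\{1\}\cup C}(\ell,\cdot)=f(\ell,\cdot)-g^*.$$
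By (1), these sums are the FANOVA of $g^*$ under $K^*$ and of $g^\ell$ under $K^\ell$. Consequently,
$$H\in\mathcal C(f,K)\quad\Longrightarrow\quad H^\ell\in\mathcal C(g^\ell,K^\ell)\quad\text{for all }\ell\in[n_1]\cup\{*\}. \tag{8}$$

**Lemma 6.** *Suppose that $[d]$ interacts in $f$. For each $\ell\in[n_1]\cup\{*\}$, the preimage of any null set under the map $K\mapsto(g^\ell,K^\ell)$ is null.*

*Proof.* The map is rational. If its derivative is onto at one point, it is onto outside a null set, and the conclusion follows from the local form of a submersion and Fubini's theorem. We find such a point.

Since $V_{[d]}=V_{\{1\}}\otimes V_I$, there is $s\in V_{\{1\}}$ such that $\tau=\sum_js(j)f(j,\cdot)$ is not orthogonal to $V_I$. For a population $Q$ on $\mathcal X_I$ and a small function $\phi$ on $\mathcal X_I$, consider the population
$$k(j,y)=q(y)\Bigl(\frac1{n_1}+s(j)\phi(y)\Bigr).$$
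The zero-sum condition in coordinate $1$ for the component $\{1\}\cup C$ reads
$$\sum_{j=1}^{n_1}\Bigl(\frac1{n_1}+s(j)\,\mathbb E_Q[\phi\mid X_C]\Bigr)f^K_{\{1\}\cup C}(j,\cdot)=0.$$
Sum over $C\subseteq I$ and use $g^j=f(j,\cdot)-g^*$. This gives the exact identity
$$g^*=\frac1{n_1}\sum_jf(j,\cdot)+\sum_{C\subseteq I}\mathbb E_Q[\phi\mid X_C]\sum_js(j)f^K_{\{1\}\cup C}(j,\cdot). \tag{9}$$

At $\phi=0$, every $K^\ell$ equals $Q$, and (9) shows that $g^\ell$ does not depend on $Q$. The inner sum in (9) is then the $C$-component under $Q$ of $\sum_js(j)g^j=\tau$. Hence the derivative of $(\phi,Q)\mapsto(g^\ell,K^\ell)$ at $(0,Q)$ has the block form
$$\begin{pmatrix}\pm T_Q&0\\ A&\mathrm{Id}\end{pmatrix}$$
for some linear map $A$. It is invertible for the $Q$ given by Lemma 5. The derivative of $K\mapsto(g^\ell,K^\ell)$ is therefore onto at the corresponding $K$. ∎

### B.3 Proof of Theorem 2

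*Part 1, when $S=[d]$.* Relabel so that $i=1$. The hypothesis $n_1\le n_I$ forces $d\ge2$. Since $I$ is revealing, Theorem 1 shows that the core is a single point for almost every model and population on $\mathcal X_I$. By Lemma 6, for almost every $K$ this applies to all the pairs $(g^\ell,K^\ell)$ at once.

For such a $K$, (8) shows that every $H\in\mathcal C(f,K)$ has $H^\ell=K^\ell$ for all $\ell$, including $\ell=*$. Therefore
$$\sum_{j}h_{\{1\}}(j)K^j=H^*=K^*=\sum_jk_{\{1\}}(j)K^j.$$
Because $n_1\le n_I$, the vectors $K^1,\dots,K^{n_1}$ are linearly independent for almost every $K$. Then $h_{\{1\}}=k_{\{1\}}$, and so $H=K$.

*Part 1, for general $S$.* Consider the linear space
$$Z(K)=\{u\in\mathbb R^{\mathcal X_S}:u_Tf_T^K\in V_T\text{ for all }T\subseteq S\},$$
where $u_T$ denotes the marginal of $u$. It contains $k_S$, and it contains $h_S$ for every $H$ in the core. It is the kernel of a matrix with entries rational in $k$. So it suffices to find one $K$ with $\dim Z(K)=1$, since the same then holds for almost every $K$.

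Choose a strictly positive distribution $Q'$ on $\mathcal X_{-S}$ such that $\bar f=\mathbb E_{Q'}[f(\cdot,X_{-S})]$ is not orthogonal to $V_S$. Any $Q'$ sufficiently close to a suitable point mass works, because $S$ interacts in $f$. Let $K=Q\otimes Q'$, where $Q$ is a population on $\mathcal X_S$.

By (1), averaging over $Q'$ annihilates each $f_T^K$ with $T\not\subseteq S$. Hence $(f_T^K)_{T\subseteq S}$ is the FANOVA of $\bar f$ under $Q$, and $Z(K)$ is the linear span of $\mathcal C(\bar f,Q)$. By the case already proved, this span has dimension one for almost every $Q$.

*Part 2.* Suppose that $f_T^K\ne0$, and choose a maximal $S\supseteq T$ with $f_S^K\ne0$. Once $x_{-S}$ is fixed, every other nonzero component depends on a proper subset of $S$. Thus
$$\bigl\langle k_Sf_S^K,\ f(\cdot,x_{-S})\bigr\rangle=\mathbb E_K\bigl[(f_S^K)^2\bigr]>0.$$
Since $k_Sf_S^K\in V_S$, the set $S$ interacts in $f$. Hence $h_S=k_S$, and so $h_T=k_T$. All the equations (3) therefore hold. ∎

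## Appendix C: The continuous setting

*Proof of Proposition 3.* Take finite-valued Borel versions of $k$ and the $f_S$, and let $m=d2^{d-1}+2$. The cube $[0,1)^d$ is the disjoint union of the finite grids
$$G_t=t+\{0,1/m,\dots,(m-1)/m\}^d,\qquad t\in[0,1/m)^d.$$
On $G_t$, impose the following linear equations on an unknown function $\eta$:

- $\sum_{x\in G_t}\eta(x)k(x)=0$.
- $\sum_{x\in\Lambda}\eta(x)k(x)f_S(x_S)=0$ for each $i$, each line $\Lambda$ of the grid in direction $i$, and each $S\ni i$.

There are $1+d2^{d-1}m^{d-1}<m^d$ equations, so a solution with $\max_{G_t}|\eta|=1/2$ exists. Gaussian elimination with a fixed pivoting rule selects one as a Borel function of $t$. This defines $\eta$ on the whole cube.

For any Borel function $\theta:[0,1/m)^d\to[-1,1]$, set
$$h(x)=k(x)\bigl(1+\theta(t)\eta(x)\bigr),\qquad x\in G_t.$$
Then $k/2\le h\le3k/2$, and the first equation gives $\int h=1$. The other equations give $\int(h-k)f_S\,dx_i=0$ for $i\in S$ and almost every $x_{-i}$. Integrating over $x_{-S}$ yields the FANOVA conditions under $h$.

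These conditions are linear in $h$, so the set in question is convex. The linear map $\theta\mapsto h-k$ is injective modulo null functions, so the set is infinite-dimensional. ∎
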